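# Copula-Free Causal Inference for Dependently Censored Outcomes with Many Weak Invalid Instruments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heteroscedasticity of an exposure can identify its effect on a survival time when every candidate instrument is invalid, provided that censoring is non-informative. This proviso is hard to defend when an unmeasured confounder also affects death or dropout. We replace it by accelerated failure time models for the event and censoring times, with an unspecified joint error law and no exclusion restriction. When the heteroscedastic part of the exposure is normal, we prove that continuous instruments identify the causal effect under an observable rank condition. Finite-valued instruments of fixed strength do not: identification fails on a dense set of error laws, and the identified set can be arbitrarily wide. Weakness removes this obstruction. For many weak discrete instruments we give a closed-form estimator that is consistent and asymptotically normal at the usual many-weak-instrument rate. It requires no estimate of a censoring distribution or a copula. Normality is also unnecessary when the heteroscedasticity arises from many small independent interactions.

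## 1 Introduction

### 1.1 Motivation

Bu, Su, Zhao and Liu (2025) developed Mendelian randomization for right-censored outcomes with many weak and possibly invalid instruments. They identify the effect in an accelerated failure time (AFT) model from the dependence of the exposure variance on genotype. They handle censoring by inverse probability weighting, assuming that the event and censoring times are independent given the observed variables.

Thus an unmeasured confounder may link the exposure to the disease, but it may not link the disease to censoring. In their UK Biobank application, follow-up can end at death, 97% of the dementia outcomes are censored, and body mass index is estimated to protect against dementia. Unmeasured frailty could plausibly affect weight, dementia and death together.

We therefore ask: *if the confounder also drives censoring, can the same invalid instruments remove both biases?* The answer depends on instrument strength in an unusual way. Discrete instruments of fixed strength cannot do so in general, whereas weak ones can.

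### 1.2 Related work

Identification through heteroscedasticity is developed by Lewbel (2012), Tchetgen Tchetgen et al. (2021) and Ye et al. (2024). The AFT methods of Bu et al. (2025, 2026) allow invalid instruments and assume conditionally independent censoring.

Dependent censoring is not identified without further structure (Tsiatis, 1975). Heckman and Honoré (1989) showed that regressors which move the latent times differently reveal their dependence, and we use this idea. Lee and Lewbel (2013) treat AFT competing risks, Honoré and Lleras-Muney (2006) give bounds for discrete regressors, and Shih et al. (2026) identify ratios of covariate effects under an exclusion restriction. The regressors in these papers are exogenous.

For a confounded exposure, Crommen et al. (2024, 2025) and Willems et al. (2024) combine a valid instrument with a parametric dependence model. Khan and Tamer (2009) avoid such a model, using valid instruments and a support condition. Martinussen and Vansteelandt (2020) and Beyhum et al. (2021) use valid instruments for competing risks. To our knowledge, no earlier result point identifies the AFT effect without both a valid instrument and a parametric dependence model being dispensable.

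### 1.3 Our contributions

1. **Identification without a copula or a valid instrument.** With continuous instruments, four regression functions determine the effects on both the event and the censoring time (Theorem 1). Local variation in the instruments suffices.

2. **Failure with discrete instruments of fixed strength.** For every finite design and every pair of unequal effects, identification fails on a dense class of error laws. The identified set has no uniform bound (Theorem 2).

3. **Inference with many weak discrete instruments.** A weak variant measures a derivative of the observed law, and these derivatives obey a linear identity. This gives a closed-form estimator with a normal limit and a consistent standard error (Theorem 3).

### 1.4 Organization

Section 2 states the model, and Section 3 treats identification. Section 4 defines the estimator, Section 5 gives its asymptotic theory, and Section 6 examines its rank condition. Section 7 discusses limitations. Proofs are in the Supplementary Material.

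## 2 Problem Setup

Let $T$ and $C$ be the log event and log censoring times, $A$ the exposure, and $Z\in\mathbb R^m$ the candidate instruments. We observe $n$ independent copies of $(Y,\delta,A,Z)$, where $Y=\min(T,C)$ and $\delta=I(T\le C)$. Write $\bar\delta=1-\delta$. The structural model is

$$
T=\beta A+\alpha_T(Z)+\omega_T,\qquad C=\kappa A+\alpha_C(Z)+\omega_C,\qquad A=\gamma(Z)+\omega_A+e. \tag{1}
$$

The target is $\beta$. The functions $\alpha_T,\alpha_C,\gamma$ are unknown, so each instrument may act directly on both times. The vector $(\omega_A,\omega_T,\omega_C)$ collects the unmeasured confounders and the remaining errors, and its components may be dependent. Baseline covariates are suppressed. Those independent of $Z$ can be absorbed into this vector.

**Assumption 1 (Exposure noise).** The vector $(\omega_A,\omega_T,\omega_C)$ is independent of $(Z,e)$. Also $e=\sqrt{v(Z)}\,N$, where $v\ge0$ is unknown and $N$ is standard normal and independent of $Z$.

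Only the heteroscedastic part of the exposure is taken to be normal. The simulations of Bu et al. (2025) use noise of this form, and Section 5 relaxes it.

Put $b=(1,\beta,\kappa)$ and $d=\beta-\kappa$. The reduced form of (1) is

$$
(A,T,C)=\big(\theta_A(Z),\theta_T(Z),\theta_C(Z)\big)+V+e\,b, \tag{2}
$$

where $\theta_A=\gamma$, $\theta_T=\alpha_T+\beta\gamma$, $\theta_C=\alpha_C+\kappa\gamma$, and

$$
V=(V_A,V_T,V_C)=(\omega_A,\ \omega_T+\beta\omega_A,\ \omega_C+\kappa\omega_A).
$$

**Assumption 2 (Smoothness).** $V$ has a density $f\in C^4(\mathbb R^3)$, and $\int(1+\|x\|^2)|\partial^kf(x)|\,dx<\infty$ for every multi-index with $|k|\le4$.

Let $\theta=(\theta_A,\theta_T,\theta_C,v)$. A *model* is a quadruple $(\beta,\kappa,\theta(\cdot),f)$, and each quadruple arises from some system (1). The *identified set* consists of the pairs $(\beta,\kappa)$ of all models that generate the observed law. If $v$ is constant, $e\,b$ can be absorbed into $V$ and this set is $\mathbb R^2$. Heteroscedasticity is therefore necessary.

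## 3 Identification under the Structural AFT Model

### 3.1 The tie term

For a fixed value of $\theta$, let $f_\theta$ and $\mathbb E_\theta$ be the density and expectation of $(A,T,C)$ in (2). Define

$$
J_\theta[h]=\iint h(a,y)\,f_\theta(a,y,y)\,da\,dy .
$$

This integrates $h$ against the density of ties $T=C$. Below, $g$ and $h$ are evaluated at $(A,Y)$, and their subscripts denote partial derivatives.

**Lemma 1.** *Under Assumptions 1 and 2, $\theta\mapsto\mathbb E_\theta\phi(A,T,C)$ is twice continuously differentiable for every measurable $\phi$ of at most quadratic growth. If $g(a,y)$ has bounded continuous second derivatives and $h=g_y$, then*

$$
\partial_{\theta_A}\mathbb E_\theta g=\mathbb E_\theta g_a,\qquad \partial_{\theta_T}\mathbb E_\theta g=\mathbb E_\theta(\delta h),\qquad \partial_{\theta_C}\mathbb E_\theta g=\mathbb E_\theta(\bar\delta h), \tag{3}
$$

$$
\begin{aligned}
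\partial_v\mathbb E_\theta g={}&\tfrac12\mathbb E_\theta g_{aa}+\beta\,\mathbb E_\theta(\delta h_a)+\kappa\,\mathbb E_\theta(\bar\delta h_a)\\
&+\tfrac12\beta^2\,\mathbb E_\theta(\delta h_y)+\tfrac12\kappa^2\,\mathbb E_\theta(\bar\delta h_y)-\tfrac12d^2J_\theta[h],
\end{aligned} \tag{4}
$$

$$
\begin{gathered}
\partial_{\theta_A}\mathbb E_\theta(\delta h)=\mathbb E_\theta(\delta h_a),\qquad \partial_{\theta_C}\mathbb E_\theta(\delta h)=J_\theta[h],\\
\partial_{\theta_T}\mathbb E_\theta(\delta h)=\mathbb E_\theta(\delta h_y)-J_\theta[h].
\end{gathered} \tag{5}
$$

Equation (4) is the Gaussian differentiation formula of Price (1958), applied across the kink of the minimum. Every expectation in it is observable. The unobserved dependence between $T$ and $C$ enters only through $J_\theta[h]$. By (5), this same quantity governs the response of the data to a shift of $C$ relative to $T$. Pleiotropic instruments produce such shifts.

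### 3.2 Continuous instruments

**Theorem 1.** *Consider models satisfying Assumptions 1 and 2 in which $\theta(\cdot)$ is continuously differentiable on a given open subset of $\mathbb R^m$ contained in the support of $Z$. Suppose that $\mathrm{Var}(A\mid Z=z)$ and $P(\delta=1\mid Z=z)$ have linearly independent gradients at a point $z_0$ of this subset. Then $(\beta,\kappa)$ is point identified. It is determined by the restrictions to any neighborhood of $z_0$ of*

$$
\mathrm{Var}(A\mid Z),\qquad P(\delta=1\mid Z),\qquad \mathrm{Cov}(A,\delta\mid Z),\qquad \mathrm{Cov}(A,Y\mid Z).
$$

The condition says that the instruments change the exposure variance, and can also change the censoring rate while holding that variance fixed. It involves only the observed law.

### 3.3 Discrete instruments of fixed strength

Without censoring, one binary instrument that changes the variance identifies $\beta$. Under dependent censoring, no finite number of instrument values guarantees identification.

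**Theorem 2.** *There is a class $\mathcal F$ of densities, weakly dense among all laws on $\mathbb R^3$, whose members satisfy Assumption 2 and have finite tenth moments, with the following property. Let $Z$ take finitely many values, let $\theta(\cdot)$ be arbitrary with $v>0$, and let $\beta\ne\kappa$.*

*(i) For every $f\in\mathcal F$, the identified set contains a neighborhood of $(\beta,\kappa)$.*

*(ii) For every $x_0>0$, there is an $f\in\mathcal F$ for which the identified set contains $(\beta+x,\kappa+x)$ for all $|x|\le x_0$.*

A finite change in $\theta$ moves individuals across the boundary $T=C$ from some distance away, and the unobserved law in that region can be rearranged to imitate another effect. A small change involves, to first order, only the density on the boundary. This is why weakness helps.

## 4 Estimation via Genetic Covariances

Suppose the $Z_j$ are independent and standardized, with allele frequencies treated as known. For scalar or vector variables $\phi$ and $\psi$, define

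$$
\langle\phi,\psi\rangle=\mathrm{Cov}(\phi,Z)\,\mathrm{Cov}(Z,\psi).
$$

Choose $g:\mathbb R^2\to\mathbb R^K$ with $K\ge7$, bounded and with bounded continuous derivatives up to order two. Let $h=g_y$ and $Q=(A-\mathbb EA)^2$, and put

$$
\tilde g=g-\mathbb E(g_a)A-\tfrac12\mathbb E(g_{aa})Q,\qquad \tilde h=\delta h-\mathbb E(\delta h_a)A,\qquad \tilde\delta=\delta-\frac{\langle\delta,Q\rangle}{\langle Q,Q\rangle}Q .
$$

Define two $K$-vectors and a $K\times7$ matrix by

$$
\mathbf y=\frac{\langle\tilde g,Q\rangle}{\langle Q,Q\rangle},\qquad \mathbf j=\frac{\langle\tilde h,\tilde\delta\rangle}{\langle Q,Q\rangle},
$$

$$
W=\big[\,\mathbb E(\delta h_a),\ \mathbb E(\bar\delta h_a),\ \mathbb E(\delta h),\ \mathbb E(\bar\delta h),\ \mathbb E(\delta h_y),\ \mathbb E(\bar\delta h_y),\ \mathbf j\,\big]. \tag{6}
$$

The vector $\mathbf y$ measures the response to the instruments' effect on the variance. In view of (3) and (4), the first two columns of $W$ carry $\beta$ and $\kappa$. The next two absorb pleiotropy, and the following two absorb the quadratic terms. By (5), the last column supplies the tie term.

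Let

$$
\Phi=(A,A^2,\delta,g^\top,\delta h^\top)^\top,\qquad \Gamma=\mathrm{Cov}(Z,\Phi),\qquad G=\Gamma^\top\Gamma,
$$

and let $\eta$ collect the ordinary means used above. The first entry of $(W^\top W)^{-1}W^\top\mathbf y$ is a rational function of $(G,\eta)$, which we denote by $\Psi(G,\eta)$. Estimation takes three steps.

*(i)* Estimate $\eta$ by the sample means $\hat\eta$.

*(ii)* Estimate $G$ by

$$
\hat G=\frac1{n(n-1)}\sum_{i\ne l}(Z_i^\top Z_l)(\Phi_i-\bar\Phi)(\Phi_l-\bar\Phi)^\top ,
$$

where $i$ and $l$ index individuals. Omitting the terms $i=l$ follows Haseman and Elston (1972) and jackknife instrumental variable estimation (Angrist et al., 1999).

*(iii)* Set $\hat\beta=\Psi(\hat G,\hat\eta)$.

## 5 Asymptotic Properties

### 5.1 Consistency and asymptotic normality

The quantities $\beta,\kappa,f,g$ are fixed. The instruments and their effects may change with $n$, and $c_0$ denotes a constant. We replace Assumption 1 by the following.

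**Assumption 3 (Independent variants).** The exposure noise is $e=\sqrt{v(Z)}\,N+\sum_{j=1}^me_j$, with $N$ standard normal. The variables $V$ and $N$ and the pairs $(Z_j,e_j)$ are mutually independent. Also $\mathbb EZ_j=0$, $\mathbb EZ_j^2=1$, $|Z_j|\le c_0$, $\mathbb E(e_j\mid Z_j)=0$ and $|e_j|\le\bar e_n$.

The $e_j$ represent small gene–environment interactions with arbitrary laws. Taking $e_j=0$ recovers the noise of Assumption 1. Taking $v=0$ leaves no normal component.

Let $Z_{-j}$ omit the $j$th variant, and put $\varsigma_j=\mathbb E(e_j^2\mid Z_j)$ and $\pi_j=\theta(Z)-\mathbb E\{\theta(Z)\mid Z_{-j}\}$. The influence of variant $j$, and its interaction with the other variants, are measured by

$$
\ell_j^2=\mathbb E(\|\pi_j\|^2+\varsigma_j^2),\qquad \iota_j^2=\mathbb E\big\|\mathbb E(Z_j\pi_j\mid Z_{-j})-\mathbb E(Z_j\pi_j)\big\|^2\le\ell_j^2 .
$$

Define

$$
\mu_n^2=n\langle Q,Q\rangle,\qquad r_n=\frac{(\mu_n^2+m)^{1/2}}{\mu_n^2},\qquad \varepsilon_n=\max_j\ell_j+\Big(\sum_j\iota_j^2\Big)^{1/2}+\bar e_n .
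$$

**Assumption 4 (Weak instruments).** $\mu_n^2/n\to0$, $\mu_n^2/\sqrt m\to\infty$, $\bar e_n\to0$ and $\sum_j\ell_j^2\le c_0\mu_n^2/n$.

**Assumption 5 (Rank and moments).** The smallest singular value of $W$ is at least $1/c_0$, and $\mathbb E|A|^{10}\le c_0$.

Here $\mu_n^2$ plays the role of the concentration parameter in Bu et al. (2025). Assumption 4 implies $r_n\to0$ and $\varepsilon_n=O(\mu_n/\sqrt n+\bar e_n)\to0$. It permits direct effects that are nonlinear, correlated with the variance effects, and of the same order as those effects.

Let $L$ be the symmetric matrix with $d\Psi=\mathrm{tr}(L\,dG)$ at fixed $\eta$, and let $\Sigma=\mathrm{Var}(\Phi)$. Let $\hat L$ be the value of $L$ at $(\hat G,\hat\eta)$, and let $\hat\Sigma$ be the sample covariance of $\Phi$.

**Theorem 3.** *Suppose Assumptions 2–5 hold.*

*(i) $\Psi(G,\eta)=\beta+O(\varepsilon_n)$.*

*(ii) $\hat\beta-\beta=O_p(r_n+\varepsilon_n)$. In particular, $\hat\beta$ is consistent.*

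*(iii) If also $\varepsilon_n=o(r_n)$ and $\lambda_{\min}(\Sigma)\ge1/c_0$, then*

$$
\frac{\hat\beta-\beta}{\hat\sigma_n}\xrightarrow{d}N(0,1),\qquad \hat\sigma_n^2=\frac4n\,\mathrm{tr}(\hat L\hat G\hat L\hat\Sigma)+\frac{2m}{n^2}\,\mathrm{tr}(\hat L\hat\Sigma\hat L\hat\Sigma),
$$

*and $\hat\sigma_n$ has exact order $r_n$ in probability.*

Part (i) reconciles this result with Theorem 2. For each fixed design the effect may remain unidentified, but a functional of the observed law lies within $O(\varepsilon_n)$ of it. Under the condition in (iii), this distance is negligible relative to the sampling error.

The proof has three steps. An approximate form of Stein's (1981) identity shows that $\mathrm{Cov}(Z_j,\phi)$ is nearly a linear combination of the derivatives in Lemma 1. If that relation were exact, $\Psi$ would equal $\beta$. Finally, $\hat G-G$ splits into a linear and a degenerate quadratic term. These give the two parts of the variance, as in Newey and Windmeijer (2009) and Chao et al. (2012).

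### 5.2 Comparison with inference under non-informative censoring

Consider the benchmark $\mu_n^2\asymp m\to\infty$. Then $r_n\asymp1/\mu_n$, the rate that Ye et al. (2024) obtain with no censoring at all.

- If $\bar e_n=O(n^{-1/4})$, then $\varepsilon_n=o(r_n)$ whenever $m^2/n\to0$, whatever the form of $\theta(\cdot)$.
- Suppose $e_j=0$, the functions $\theta_A,\theta_T,\theta_C$ are linear, and $v=(\sigma_0+\upsilon^\top Z)^2$, with all slopes $O(n^{-1/2})$. Then $\sum_j\iota_j^2\le4\|\upsilon\|^4$ and $\varepsilon_n=O(n^{-1/2}+m/n)$, so $m^3/n^2\to0$ suffices.

Table 1 compares the assumptions with those of Bu et al. (2025). Neither model contains the other.

**Table 1.** Assumptions of the two approaches.

| | Bu et al. (2025) | Theorem 3 |
|---|---|---|
| $T$ and $C$ given observed variables | independent | dependent, law unspecified |
| Model for $C$ | nonparametric | AFT |
| Exposure noise | mean zero | normal, or a sum of small terms |
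| Size of direct effects | unrestricted | order of the variance effects |
| Functions to estimate | regressions and censoring law | none |
| Minimum strength | $m/\mu_n^2$ bounded | $\sqrt m/\mu_n^2\to0$ |

## 6 Model Diagnostics

The rank condition can be examined in the data, since the plug-in estimator of $W$ has error $O_p(r_n)$ by Section S4.3. The next result gives primitive conditions for it.

Let $B=(B_A,B_T,B_C,B_v)$ be the $m\times4$ matrix of covariances of $Z$ with $\theta_A(Z)$, $\theta_T(Z)$, $\theta_C(Z)$ and $\mathrm{Var}(A\mid Z)$. Let $\Pi$ project onto the orthogonal complement of $B_v$. For a fixed $\theta_0$, let $f_1(a,y)$ and $f_0(a,y)$ be the sub-densities of $(A,Y)$ on $\{\delta=1\}$ and $\{\delta=0\}$ under $f_{\theta_0}$. Put $f_*(a,y)=f_{\theta_0}(a,y,y)$.

**Proposition 1.** *Suppose Assumptions 2–4 hold with $e_j=0$, that $\theta(Z)\to\theta_0$ in probability, and that $\|\Pi(B_C-B_T)\|\ge\|B_v\|/c_0$. If*

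$$
\partial_af_1,\quad\partial_af_0,\quad f_1,\quad f_0,\quad\partial_yf_1,\quad\partial_yf_0,\quad f_* \tag{7}
$$

*are linearly independent, then for some $g$ with $K=7$ the smallest singular value of $W$ is eventually bounded away from zero.*

*Linear independence holds if $V$ is normal and $\mathrm{Cov}_{\theta_0}(A,T-C)\ne0$. When $\beta\ne\kappa$ and $\theta_0$ has positive variance coordinate, it also holds for every $f$ weakly close enough to such a normal law.*

In particular, it holds for some members of $\mathcal F$. For such an error law, every fixed finite design with $v>0$ fails to identify $\beta$, while a sequence of weak designs estimates it consistently.

## 7 Discussion

Invalid instruments can correct for unmeasured confounding and dependent censoring together. Their effects on the exposure variance carry the causal information. Their effects on the gap between the two times measure the one feature of the dependence that is needed. Weakness makes both effects behave as derivatives.

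The results have limits. Censoring must follow an AFT model, and when it represents death, $\beta$ is an effect on a latent onset time. Theorem 3 does not cover variants with large direct effects, or strong non-normal noise whose scale depends on $Z$. Theorem 2 concerns a dense class of error laws, not every law. We make no efficiency claim and report no numerical experiments. Precision will be poor when $W$ is nearly singular, so the choice of $g$ deserves further study.

---

# Supplementary Material

We write $\lesssim$ for an inequality up to a constant that does not depend on $n$.

## S1 Proof of Lemma 1

Use coordinates $(a,t,c)$ and let $D=\partial_a+\beta\partial_t+\kappa\partial_c$. We have

$$
f_\theta(x)=\mathbb Ef\{x-(\theta_A,\theta_T,\theta_C)-\sqrt vNb\}.
$$

In $L^1$ with weight $1+\|x\|^2$, its derivatives in $\theta_A,\theta_T,\theta_C$ are $-\partial_af_\theta,-\partial_tf_\theta,-\partial_cf_\theta$. The heat equation gives $\partial_vf_\theta=\frac12D^2f_\theta$, one-sided at $v=0$. Each derivative in $\theta$ thus costs at most two derivatives of $f$, which proves the first claim.

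Write $M_\phi(\theta)=\mathbb E_\theta\phi$ and $\mathcal D=\partial_{\theta_A}+\beta\partial_{\theta_T}+\kappa\partial_{\theta_C}$. Then

$$
\mathcal D^2M_\phi=2\,\partial_vM_\phi . \tag{S1}
$$

Also $\|\partial^kf_\theta\|_{L^1}\le\|\partial^kf\|_{L^1}$. Hence, for $|\phi|\le1$, every derivative of $M_\phi$ that costs at most four derivatives of $f$ is bounded uniformly in $\theta$ and $\phi$.

Now integrate by parts, taking derivatives of $\phi$ in the sense of distributions. Let $\mathfrak d$ be the Dirac mass in the variable $t-c$, so that $\partial_c\delta=-\partial_t\delta=\mathfrak d$ and $D\delta=-d\,\mathfrak d$.

For $\phi=g(a,\min(t,c))$, the three first derivatives are $g_a$, $\delta h$ and $\bar\delta h$. This gives (3). With $b_\delta=\kappa+d\delta$, we have $D\phi=g_a+b_\delta h$ and

$$
D^2\phi=g_{aa}+2b_\delta h_a+b_\delta^2h_y-d^2h\,\mathfrak d .
$$

This gives (4). For $\phi=\delta h(a,t)$, the first derivatives are $\delta h_a$, $\delta h_y-h\mathfrak d$ and $h\mathfrak d$, which gives (5). The tie integrals converge because $f_\theta(a,y,y)\le\int|\partial_cf_\theta(a,y,c)|\,dc$. ∎

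## S2 Proof of Theorem 1

Let $\Delta=\theta_C-\theta_T$ and $s=\mathrm{Var}(A\mid Z)=\mathrm{Var}(V_A)+v$. By translation invariance, the quantities

$$
p=\mathbb E_\theta\delta,\qquad q=\mathrm{Cov}_\theta(A,\delta),\qquad r=\mathrm{Cov}_\theta(A,Y)
$$

depend on $\theta$ only through $(\Delta,s)$. We may therefore compute them with $\mathbb E_\theta A=0$.

On functions of $(a,t-c)$ we have $D=\partial_a-d\,\partial_c$. Applying $\frac12D^2$ to $\delta$ and to $a\delta$ gives

$$
p_s=\tfrac12d^2p_{\Delta\Delta},\qquad q_s=\tfrac12d^2q_{\Delta\Delta}-d\,p_\Delta . \tag{S2}
$$

Applying (3)–(5) with $g=ay$ gives

$$
r_\Delta=-q,\qquad r_s=\kappa+d\,p-\tfrac12d^2q_\Delta . \tag{S3}
$$

The gradient of the event probability in $z$ is $p_\Delta\nabla\Delta+p_s\nabla s$. So near $z_0$ we have $p_\Delta\neq0$, and $\nabla\Delta$ and $\nabla s$ are linearly independent. Also $v>0$ there, since $v\ge0$ and $\nabla v\ne0$. Choose a small $C^1$ surface through $z_0$ on which $(\Delta,s)$ are coordinates ranging over an open rectangle.

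Let tildes denote a second model with the same four regression functions. The preceding remarks apply to it as well. On the surface, $\tilde\Delta=\Lambda(\Delta,s)$ for a $C^1$ function $\Lambda$, and

$$
(p,q,r)(\Delta,s)=(\tilde p,\tilde q,\tilde r)\big(\Lambda(\Delta,s),s\big).
$$

Differentiating in $\Delta$ and using (S3) gives $\Lambda_\Delta\ne0$ and $q\,(\Lambda_\Delta-1)=0$.

*Case 1: $q$ vanishes on the rectangle.* Then $\tilde q$ vanishes on an open set too. By (S2), $d=\tilde d=0$. By (S3),

$$
\kappa=r_s=\tilde r_s+\tilde r_\Delta\Lambda_s=\tilde\kappa .
$$

*Case 2: $q\ne0$ on a smaller rectangle.* There $\Lambda=\Delta+\chi(s)$ for some $C^1$ function $\chi$. The first equation in (S2), applied to both models, gives

$$
\tfrac12(d^2-\tilde d^2)\,p_{\Delta\Delta}=\chi'(s)\,p_\Delta . \tag{S4}
$$

Suppose $d^2\ne\tilde d^2$, and fix $s$. By (S4), each of $p_\Delta(\cdot,s)$ and $\tilde p_\Delta(\cdot,s)$ equals a nonzero exponential, possibly constant, on an interval. One of $d,\tilde d$ is nonzero, say $d$. Then $p_\Delta(\cdot,s)$ is the density of $V_T-V_C+d\sqrt vN$, which is real analytic on $\mathbb R$. It is therefore exponential on all of $\mathbb R$, contradicting integrability.

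Hence $d^2=\tilde d^2$, and (S4) gives $\chi'=0$. It follows that $r_s=\tilde r_s$ and $q_\Delta=\tilde q_\Delta$ at corresponding points. Now (S3) gives $\kappa+dp=\tilde\kappa+\tilde dp$. Since $p$ is not constant, $\kappa=\tilde\kappa$ and $d=\tilde d$. ∎

## S3 Proof of Theorem 2

*Step 1: the class $\mathcal F$.* Use coordinates $w=(V_A,V_C)$ and $u=V_T-V_C$. With $\mathrm{sinc}\,x=\sin x/x$, let $\rho$ be the density on $\mathbb R^2$ proportional to

$$
\prod_{i=1}^2\{\mathrm{sinc}^{14}(w_i)+\mathrm{sinc}^{14}(w_i-1)\}.
$$

Then $\rho\asymp\prod_i(1+|w_i|)^{-14}$, each derivative of $\rho$ is $O(\rho)$, and the Fourier transform $\hat\rho$ is supported in $[-14,14]^2$. Put $\rho_R(w)=R^{-2}\rho(w/R)$, and let $\varphi_\sigma$ be the $N(0,\sigma^2)$ density. Let $\mathcal F$ consist of the densities

$$
f(w,u)=\mathbb E\{\rho_R(w-w_0)\,\varphi_\sigma(u-u_0)\},
$$

where $R,\sigma>0$ and $(w_0,u_0)$ is any bounded random vector. They satisfy Assumption 2 and have tenth moments. Letting $R,\sigma\to0$ shows that they are weakly dense.

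The Fourier transform in $w$, at frequency $\nu=(\lambda,\zeta)$, is $\hat f(\nu,u)=\hat\rho_R(\nu)F(\nu,u)$. Here $F(\nu,u)=\mathbb E\{e^{i\nu\cdot w_0}\varphi_\sigma(u-u_0)\}$ is smooth, and all its derivatives have Gaussian decay in $u$.

*Step 2: finitely many constraints at each frequency.* Fix an instrument value, and let $\Delta=\theta_C-\theta_T$. Put

$$
A^\circ=\sqrt vN,\qquad S=u-\Delta+dA^\circ,\qquad Y^\circ=\kappa A^\circ+\min(S,0).
$$

Then $(A,Y)=w+(\theta_A,\theta_C)+(A^\circ,Y^\circ)$ and $\delta=I(S\le0)$. With expectations over $N$, define

$$
\Lambda_1(u)=\mathbb E\{e^{i\lambda A^\circ+i\zeta Y^\circ}I(S>0)\},\qquad \Lambda_2(u)=\mathbb E\Big\{e^{i\lambda A^\circ}\int_0^{Y^\circ}e^{i\zeta y}\,dy\Big\}.
$$

Note that $\mathbb Ee^{i\lambda A^\circ+i\zeta Y^\circ}=e^{-\lambda^2v/2}+i\zeta\Lambda_2(u)$.

List the distinct pairs $(\Delta_k,v_k)$ in the design. Stack the constant $1$ and the functions $\Lambda_1,\Lambda_2$ of every pair into a column vector $\boldsymbol\Lambda(u;\nu)$. Given $\theta(\cdot)$, the Fourier transforms of the observed sub-distributions are determined by

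$$
\int\boldsymbol\Lambda(u;\nu)\hat f(\nu,u)\,du,\qquad\nu\in\mathbb R^2, \tag{S5}
$$

through formulas that do not involve $(\beta,\kappa)$. It therefore suffices to match (S5).

Take $S$ as the variable of integration. This shows that $\boldsymbol\Lambda$ is smooth in $(u,\nu,\beta,\kappa)$ on $\{d\ne0\}$. Its derivatives grow at most polynomially in $u$, locally uniformly in the other arguments.

*Step 3: linear independence.* For each pair, put

$$
E_k(u)=\exp\{-i(\lambda+\kappa\zeta)(u-\Delta_k)/d\}\;\varphi_{|d|\sqrt{v_k}}(u-\Delta_k).
$$

Differentiation gives $\partial_u\Lambda_1=E_k$ and $(\partial_u-i\zeta)\partial_u\Lambda_2=-E_k$. So the operator $(\partial_u-i\zeta)\partial_u$ annihilates constants, sends $\Lambda_2$ to $-E_k$, and sends $\Lambda_1$ to $E_k$ times a polynomial of degree exactly one.

A linear relation among the entries of $\boldsymbol\Lambda$ on $(0,1)$ therefore gives $\sum_kP_kE_k=0$ for polynomials $P_k$. By analyticity this holds on $\mathbb R$. If some $P_k$ were nonzero, the nonzero term with the largest $v_k$, and then the largest $\Delta_k$, would dominate as $u\to\infty$. Hence all $P_k$ vanish, and so do all coefficients of the relation. The entries are thus linearly independent on $(0,1)$ for every $\nu$ and every $d\ne0$.

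*Step 4: the alternative density.* Let $\tilde{\boldsymbol\Lambda}$ correspond to $(\tilde\beta,\tilde\kappa)$ with $\tilde\beta\ne\tilde\kappa$. Take a smooth $\psi$ that is positive on $(0,1)$ and zero elsewhere. By Step 3,

$$
H(\nu)=\int\tilde{\boldsymbol\Lambda}\tilde{\boldsymbol\Lambda}^*\psi\,du
$$

is positive definite, where $*$ denotes the conjugate transpose. Take a real, even, smooth, compactly supported $\Xi$ that equals one on the support of $\hat\rho_R$. Define

$$
\hat k(\nu,u)=\Xi(\nu)\,\psi(u)\,\tilde{\boldsymbol\Lambda}(u;\nu)^*H(\nu)^{-1}\int(\boldsymbol\Lambda-\tilde{\boldsymbol\Lambda})(u';\nu)F(\nu,u')\,du'.
$$

This function is smooth and compactly supported, and $\hat k(-\nu,u)=\overline{\hat k(\nu,u)}$. Its inverse transform $k(w,u)$ is therefore a real Schwartz function that vanishes for $u\notin[0,1]$. Put $\tilde f=f+\rho_R*k$, with convolution in $w$. By construction,

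$$
\int\tilde{\boldsymbol\Lambda}\,\hat{\tilde f}\,du=\int\boldsymbol\Lambda\hat f\,du\qquad\text{for all }\nu .
$$

The constant entry at $\nu=0$ shows that $\tilde f$ integrates to one. It also has the smoothness required by Assumption 2. If $\tilde f\ge0$, the model $(\tilde\beta,\tilde\kappa,\theta(\cdot),\tilde f)$ thus generates the observed law.

*Step 5: positivity.* For (i), $\hat k$ depends smoothly on $(\tilde\beta,\tilde\kappa)$ and vanishes at $(\beta,\kappa)$. Each Schwartz seminorm of $k$ is therefore $O(|\tilde\beta-\beta|+|\tilde\kappa-\kappa|)$. Since $f\gtrsim\prod_i(1+|w_i|)^{-14}$ for $u\in[0,1]$, we obtain

$$
|\tilde f-f|\lesssim(|\tilde\beta-\beta|+|\tilde\kappa-\kappa|)\,f .
$$

This proves (i).

For (ii), take $f=\rho_R(w)\varphi_1(u)$ with $R\ge1$, and let $(\tilde\beta,\tilde\kappa)=(\beta+x,\kappa+x)$. One cutoff $\Xi$ serves for all $R\ge1$. So $k$ does not depend on $R$, and its seminorms are bounded for $|x|\le x_0$.

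At $\nu=0$ we have $\Lambda_1=P(S>0)$ and $\Lambda_2=\mathbb E\min(S,0)$. These depend on $(\beta,\kappa)$ only through $d$, which is unchanged. Hence $\int k(w,u)\,dw=0$ for every $u$. The bounds on $\rho$ give, uniformly in $R\ge1$,

$$
|\rho_R(w-w')-\rho_R(w)|\lesssim R^{-1}(1+\|w'\|)^{29}\rho_R(w).
$$

Integrating against $|k(w',u)|$ gives $|\tilde f-f|\lesssim f/R$. Taking $R$ large proves (ii). ∎

## S4 Proof of Theorem 3

Write $\tau=\mu_n^2/n$, let $B$ be as in Section 6, and put $\Theta=\theta(Z)+(\sum_je_j)(b,0)$. Given $(Z,e_1,\dots,e_m)$, the vector $(A,T,C)$ has density $f_\Theta$. Averaging the right sides of (3)–(5) over $\Theta$ therefore replaces $\mathbb E_\theta$ by $\mathbb E$, and $J_\theta$ by $J=\mathbb EJ_\Theta$.

### S4.1 Weak variants measure derivatives

**Lemma 2.** *Under Assumptions 2–4, uniformly over measurable $\phi(A,T,C)$ with $|\phi|\le1$,*

$$
\mathrm{Var}\{\mathbb E(\phi\mid Z)\}\lesssim\tau,\qquad \|\mathrm{Cov}(Z,\phi)-B\,\mathbb E\nabla M_\phi(\Theta)\|\lesssim\varepsilon_n\sqrt\tau .
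$$

*Also $\|B\|\lesssim\sqrt\tau$, $\mathrm{Cov}(Z,A)=B_A$ and $\|\mathrm{Cov}(Z,Q)-B_v\|\lesssim\varepsilon_n\sqrt\tau$.*

*Proof.* Write $M=M_\phi$ and $\Theta^j=\Theta-\pi_j-e_j(b,0)$. Then $\Theta^j$ is independent of $(Z_j,e_j)$, and its variance coordinate is nonnegative.

Let $F$ be $M$ or one of its first derivatives. By Section S1, $\nabla F$ and $\mathcal D^2F$ are bounded. Expanding in $e_j$, which has conditional mean zero, gives

$$
|\mathbb E\{F(\Theta)-F(\Theta^j)\mid Z\}|\lesssim\|\pi_j\|+\varsigma_j . \tag{S6}
$$

The Efron–Stein (1981) inequality states that $\mathrm{Var}\,X\le\sum_j\mathbb E(X-X_j)^2$ when $X$ is a function of the independent $Z_j$ and each $X_j$ is a function of $Z_{-j}$. With (S6), it gives

$$
\mathrm{Var}\,\mathbb E\{F(\Theta)\mid Z\}\lesssim\tau,\qquad\text{and hence}\qquad\mathrm{Var}\,\mathbb E\{F(\Theta^j)\mid Z\}\lesssim\tau . \tag{S7}
$$

This proves the first claim.

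Next put $\xi_j=\mathbb E[Z_j\{\pi_j+(0,0,0,\varsigma_j)\}\mid Z_{-j}]$. Its mean is the $j$th row $B_j$ of $B$. We have $\|B_j\|\lesssim\ell_j$, so $\|B\|\lesssim\sqrt\tau$. Also $\mathbb E\|\xi_j-B_j\|^2=\iota_j^2$.

Expand $M(\Theta)$ to second order in $e_j$, using (S1) and the bound on $\mathcal D^3M$. Then expand in $\pi_j$, using $\mathbb E\{Z_jM(\Theta^j)\}=0$. This gives

$$
\begin{aligned}
\mathrm{Cov}(Z_j,\phi)&=\mathbb E\big[Z_j\{M(\Theta^j+\pi_j)+\varsigma_j\,\partial_vM(\Theta^j+\pi_j)\}\big]+O(\bar e_n\ell_j)\\
&=\mathbb E\{\xi_j^\top\nabla M(\Theta^j)\}+O(\ell_j^2+\bar e_n\ell_j).
\end{aligned}
$$

By (S7), replacing $\xi_j$ with $B_j$ costs $O(\iota_j\sqrt\tau)$. By (S6), then replacing $\Theta^j$ with $\Theta$ costs $O(\ell_j^2)$. Summing the squared errors over $j$ proves the second claim.

The identity for $A$ is immediate. For $Q$, put $X=\theta_A(Z)-\mathbb E\theta_A(Z)$, so that $\mathrm{Cov}(Z,Q)-B_v=\mathbb E(ZX^2)$. Write $X=X_j+\pi_{jA}$ with $X_j=\mathbb E(X\mid Z_{-j})$. The variable $X_j$ has mean zero and, by the Efron–Stein inequality, variance $O(\tau)$. Hence

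$$
\mathbb E(Z_jX^2)=2\,\mathbb E(\xi_{jA}X_j)+\mathbb E(Z_j\pi_{jA}^2)=O(\iota_j\sqrt\tau+\ell_j^2).
$$

Summing squares completes the proof. ∎

### S4.2 Proof of part (i)

Define a matrix $\Gamma^0$ as follows. Its columns for $A$ and $A^2$ are $B_A$ and $B_v+2\mathbb E(A)B_A$. Its column for each bounded coordinate $\phi$ of $\Phi$ is $B\,\mathbb E\nabla M_\phi(\Theta)$. Put $G^0=\Gamma^{0\top}\Gamma^0$. By Lemma 2, $\|\Gamma\|\lesssim\sqrt\tau$ and $\|G-G^0\|/\tau\lesssim\varepsilon_n$.

The function $\Psi$ is unchanged when $G$ is multiplied by a positive scalar. The point $(G/\tau,\eta)$ is bounded, it has $\langle Q,Q\rangle/\tau=1$, and it satisfies Assumption 5. So on a ball of fixed radius about this point, $W$ has full column rank and $\Psi$ has uniformly bounded first and second derivatives. It remains to show that $\Psi(G^0,\eta)=\beta$.

Use a superscript $0$ for quantities computed from $\Gamma^0$. The column corresponding to $Q$ is $B_v$. Equations (3) and (4) give

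$$
\mathbf y^0=\beta\,\mathbb E(\delta h_a)+\kappa\,\mathbb E(\bar\delta h_a)+\mathbf z-\tfrac12d^2J[h],
$$

where $\mathbf z$ lies in the span of columns 3–6 of $W$. By (5), the block of $\Gamma^0$ corresponding to $\tilde h$ is

$$
B_T\,\mathbb E(\delta h_y)^\top+(B_C-B_T)\,J[h]^\top+B_v\,\mathbf w^\top
$$

for some $\mathbf w\in\mathbb R^K$. The column $\mathbf u$ corresponding to $\tilde\delta$ is orthogonal to $B_v$ by construction. Therefore

$$
\mathbf j^0=c_1J[h]+c_2\,\mathbb E(\delta h_y),\qquad c_1=\frac{(B_C-B_T)^\top\mathbf u}{\|B_v\|^2},\quad c_2=\frac{B_T^\top\mathbf u}{\|B_v\|^2}. \tag{S8}
$$

For large $n$ the matrix $W^0$ has full column rank, so $c_1\ne0$. Thus $J[h]$ lies in the span of columns 3–7 of $W^0$. The system $W^0x=\mathbf y^0$ has a unique exact solution, and its first two entries are $\beta$ and $\kappa$. ∎

### S4.3 Proof of part (ii)

Since $\hat G$ and $G$ are unchanged by adding a constant to $\Phi$, we center $\Phi$ at its mean. Let $\mathbf x_i=\mathrm{vec}(Z_i\Phi_i^\top-\Gamma)$ and $\Omega=\mathrm{Var}(\mathbf x_i)$.

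Hoeffding's inequality gives $\|u^\top Z\|_{L^{20}}\lesssim\|u\|$, and $\Phi$ is bounded in $L^5$. By Hölder's inequality,

$$
\mathbb E(u^\top\mathbf x_i)^4\lesssim\|u\|^4\ \text{ for all }u,\qquad\|\Omega\|\lesssim1,\qquad\mathbb E\|\mathbf x_i\|^4\lesssim m^2. \tag{S9}
$$

Let $U$ be $\hat G$ with $\bar\Phi$ replaced by zero. Each entry of $U-G$ is the sum of a linear term in the $\mathbf x_i$, with variance $O(\tau/n)$, and a degenerate quadratic term, with variance $O(m/n^2)$. Hence $U-G=O_p(\tau r_n)$.

The same bound applies to the averages of $(Z_i^\top Z_l)\Phi_l$ and $Z_i^\top Z_l$ over $i\ne l$, which have mean zero. Since $\bar\Phi=O_p(n^{-1/2})$, it follows that $\hat G-U=O_p(\tau r_n/\sqrt n)$. Finally, $\hat\eta-\eta=O_p(n^{-1/2})$, and $n^{-1/2}=o(r_n)$ because $\tau\to0$. The smoothness of $\Psi$ and part (i) give the result. ∎

### S4.4 Proof of part (iii)

We have $\|L\|\lesssim1/\tau$. Put $\mathbf a=\mathrm{vec}(\Gamma L)$, $\mathbf L=L\otimes I_m$ and $\mathbf s_i=\sum_{l<i}\mathbf x_l$, and note that $\|\mathbf a\|^2\lesssim1/\tau$. Taylor expansion gives

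$$
\hat\beta-\beta=\mathrm{tr}\{L(U-G)\}+o_p(r_n)=\sum_{i=1}^n\mathbf c_i^\top\mathbf x_i+o_p(r_n),\qquad\mathbf c_i=\frac{2\mathbf a}{n}+\frac{2\mathbf L\mathbf s_i}{n(n-1)} .
$$

The sum is a martingale with variance

$$
\sigma_n^2=\frac4n\,\mathbf a^\top\Omega\mathbf a+\frac{2}{n(n-1)}\,\mathrm{tr}(\mathbf L\Omega\mathbf L\Omega).
$$

*Form of the variance.* Let $X$ be a product of two coordinates of $\Phi$. It is bounded in $L^{5/2}$. Truncating it at level $R$ and applying Lemma 2 gives

$$
\|\mathbb E(X\mid Z)-\mathbb EX\|_{L^2}\lesssim R\sqrt\tau+R^{-1/4}.
$$

This tends to zero for $R=\tau^{-1/4}$. By the Cauchy–Schwarz inequality, $\mathbb E\{(X-\mathbb EX)(u^\top Z)(u'^\top Z)\}\to0$ uniformly over unit vectors $u,u'$. Since $\|\Gamma\|\to0$, we obtain $\|\Omega-\Sigma\otimes I_m\|\to0$. Therefore

$$
\sigma_n^2=\frac4n\,\mathrm{tr}(LGL\Sigma)+\frac{2m}{n^2}\,\mathrm{tr}(L\Sigma L\Sigma)+o(r_n^2). \tag{S10}
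$$

*Nondegeneracy.* Add $x\,\mathbb E(\delta h_a)Q$ to the block $g$ of $\Phi$, holding $\eta$ fixed. This replaces $G$ by $(I+xP)G(I+xP)^\top$ for a bounded matrix $P$. It leaves $W$ unchanged and adds $x$ times the first column of $W$ to $\mathbf y$. So it adds exactly $x$ to $\Psi$. Differentiating at $x=0$ gives, in Frobenius norms,

$$
1=2\,\mathrm{tr}(LPG)\lesssim\|\Gamma L\|_F\,\|\Gamma\|_F .
$$

Hence $\|\Gamma L\|_F^2\gtrsim1/\tau$ and $\|L\|_F\gtrsim1/\tau$. With $\lambda_{\min}(\Sigma)\ge1/c_0$, equation (S10) gives $\sigma_n^2\asymp r_n^2$.

*Normal limit.* The sum of a martingale difference array is asymptotically standard normal if its conditional variances sum to $1+o_p(1)$ and its fourth moments sum to $o(1)$ (Hall and Heyde, 1980, Corollary 3.1). By (S9), $\mathbb E\|\mathbf s_i\|^4\lesssim n^2m^2$. Therefore

$$
\sum_i\mathbb E(\mathbf c_i^\top\mathbf x_i)^4\lesssim\sum_i\mathbb E\|\mathbf c_i\|^4\lesssim r_n^4/n .
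$$

The total conditional variance $\sum_i\mathbf c_i^\top\Omega\mathbf c_i$ has mean $\sigma_n^2$. Its part linear in the $\mathbf s_i$ has standard deviation $O(\mu_n^{-3})=o(r_n^2)$. For its quadratic part, put $\mathbf K=\mathbf L\Omega\mathbf L$. Then

$$
\mathrm{Var}(\mathbf s_i^\top\mathbf K\mathbf s_i)\le n\,\mathbb E(\mathbf x_1^\top\mathbf K\mathbf x_1)^2+2n^2\,\mathrm{tr}\{(\mathbf K\Omega)^2\}\lesssim\tau^{-4}(nm^2+n^2m).
$$

So the quadratic part has standard deviation $O\{\mu_n^{-4}(m/\sqrt n+\sqrt m)\}=o(r_n^2)$. This proves that $(\hat\beta-\beta)/\sigma_n\to N(0,1)$.

Finally, $\tau(\hat L-L)$, $(\hat G-G)/\tau$ and $\hat\Sigma-\Sigma$ are all $o_p(1)$. By (S10), $\hat\sigma_n^2/\sigma_n^2\to1$ in probability. ∎

## S5 Proof of Proposition 1

If the functions (7) are linearly independent, there is a smooth, compactly supported $h:\mathbb R^2\to\mathbb R^7$ whose matrix of integrals against them is nonsingular. Take $g(a,y)=\int_{-\infty}^yh(a,y')\,dy'$.

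Let $W^*$ be $W$ with its last column replaced by $J[h]$. Its entries are means of bounded continuous functions of $\theta(Z)$. By integration by parts, $W^*$ converges to the nonsingular matrix above, up to the signs of its columns.

Equation (5), applied to the constant function $1$, gives $\mathbf u=J[1]\,\Pi(B_C-B_T)$ in (S8). Hence

$$
c_1=J[1]\,\|\Pi(B_C-B_T)\|^2/\|B_v\|^2 .
$$

This is bounded away from zero, because $J[1]\to\iint f_*>0$. Since $c_1$ and $c_2$ are bounded, the smallest singular value of $W^0$ is bounded away from zero. Lemma 2 gives $W-W^0\to0$, which proves the first claim.

Now let $f_{\theta_0}$ be normal with covariance matrix $\Sigma_0$, and put $\mathcal M(x)=e^{x^2/2}\int_{-\infty}^xe^{-u^2/2}du$. Then

$$
f_1\propto f_*\,\mathcal M(x_1),\qquad f_0\propto f_*\,\mathcal M(x_0),
$$

where $x_1$ and $x_0$ are positive multiples of $\partial_c\log f_{\theta_0}$ and $\partial_t\log f_{\theta_0}$, evaluated at $(a,y,y)$. Both are affine in $(a,y)$.

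The map $(a,y)\mapsto(x_1,x_0)$ is singular exactly when the last two rows of $\Sigma_0^{-1}$ annihilate a nonzero vector $(a,y,y)$. Such a vector is a multiple of the first column of $\Sigma_0$, so this would require $\mathrm{Cov}(A,T)=\mathrm{Cov}(A,C)$. Hence $(x_1,x_0)$ are coordinates on $\mathbb R^2$.

Modulo multiples of $f_*$, the functions $f_1,\partial_af_1,\partial_yf_1$ equal $f_1$ times a basis of the affine functions. The same holds for $f_0$. A linear relation among (7) therefore has the form

$$
P_1\mathcal M(x_1)+P_0\mathcal M(x_0)+c=0,
$$

with $P_1,P_0$ affine and $c$ constant. Fixing $x_0$ and letting $x_1\to\infty$ gives $P_1=0$. In the same way $P_0=0$, and then $c=0$.

Finally, suppose $d\ne0$ and $v>0$ at $\theta_0$. Integrating out $N$ expresses each entry of the limit of $W^*$ as the mean of a bounded continuous function of $V$. Nonsingularity therefore persists under weakly small changes of $f$. ∎
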